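# Sharp gradient and bit complexity of Byzantine-robust distributed PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex problems, distributed learning can tolerate Byzantine workers with almost no extra communication. We show that this fails for principal component analysis, and we determine the cost. Each of $m$ workers holds $n$ samples from a $d$-dimensional spiked Gaussian distribution with eigengap $\lambda$, and a fraction $\alpha$ of the workers is Byzantine. The data of about $\Gamma=d/(n\lambda^2)$ workers must be pooled to find the spike.

First, for $(\alpha^{-1}\log d)^2\le N\le c\sqrt d$, a protocol with $N$ adaptive gradient evaluations can find the spike exactly when $\Gamma\lesssim\min\{m,\alpha^{-1}\log N\}$, up to absolute constants. In this range the gradient complexity is therefore $\exp(\Theta(\alpha\Gamma))$. Second, for arbitrary interactive protocols with sufficiently many workers, $\tilde\Theta(\alpha^2\Gamma d)$ bits per worker are necessary and sufficient whenever this quantity lies between about $d$ and $d^2$.

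## 1 Introduction

When data are spread over many machines, a learning protocol has to keep its messages short, and it has to survive machines that fail or lie. The usual model for the second requirement is Byzantine failure, in which an unknown fraction of the workers may send anything.

For strongly convex losses the two requirements are compatible. Yin et al. (2018) combined gradient descent with robust aggregation, using logarithmically many rounds of gradient-sized messages. Zhu et al. (2023) sharpened the dependence of the error on the dimension, and Gaucher et al. (2026) reduced the number of rounds.

Non-convex problems are less well understood. Yin et al. (2019) showed how to escape saddle points under Byzantine attack, but their curvature guarantee deteriorates with the dimension. Their lower bounds contain no such loss, so they do not tell us whether it is an artifact of the algorithm.

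Principal component analysis (PCA) is the basic test case. Without failures, the distributed power method makes full use of the pooled data, even if no single worker can see the leading eigenvector (Garber et al., 2017). The known robust methods give up most of this benefit. Charisopoulos and Damle (2022) aggregate local eigenvector estimates, each of which must already be informative. Singh and Vaswani (2024) take a median of the subspaces computed by individual workers or by groups. Most groups must be free of Byzantine members, which limits their size to about $1/\alpha$. One can instead collect all the local covariance matrices, at a cost of $d^2$ numbers per worker. To our knowledge, it has been open whether a robust protocol can pool substantially more than $1/\alpha$ workers at a cost close to that of the power method.

Existing lower bounds do not decide this. Those for adaptive matrix–vector queries (Simchowitz et al., 2018) and for limited communication (Braverman et al., 2016) assume honest workers. The manipulation attacks of Cheu et al. (2021) and Acharya et al. (2021) concern non-interactive protocols, whereas interaction is what makes the power method work.

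In this paper, we answer the question in two models. Let $\Gamma=d/(n\lambda^2)$ be the order of the number of workers whose data must be pooled. In the ranges stated below, the optimal total number of gradient evaluations and the optimal number of bits per worker are

$$
N^*=\exp\big(\Theta(\alpha\Gamma)\big)\qquad\text{and}\qquad B^*=\tilde\Theta(\alpha^2\Gamma d)=\tilde\Theta\Big(\frac{\alpha^2d^2}{n\lambda^2}\Big).
$$

The first formula describes small networks, where the barrier $1/\alpha$ can be exceeded only by the logarithm of the budget. The second describes large networks. There, gradient-sized messages can pool about $1/\alpha^2$ workers, and reaching the statistical limit requires essentially the whole covariance matrix. Neither lower bound restricts the aggregation rule, the number of rounds or the computation at the master.

Section 2 defines the problem. Section 3 treats gradient protocols and Section 4 treats arbitrary messages. All proofs are in Appendix A.

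**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $t_+=\max\{t,0\}$. For a symmetric matrix $A$, $\operatorname{osc}(A)$ is the difference between its largest and smallest eigenvalues. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A tilde hides logarithmic factors.

## 2 Problem Formulation

There are $m$ workers and one master. Worker $k$ holds a matrix $X_k\in\mathbb R^{n\times d}$, and we set $Y_k=X_k^TX_k/n-I$.

**Assumption 2.1.** The rows of $X_1,\dots,X_m$ are independent samples from $\mathcal N(0,I+\lambda'vv^T)$. The unit vector $v$ and the number $\lambda'\in[\lambda,2\lambda]$ are unknown. Moreover, $n\ge d\ge C$, $0<\alpha\le1/8$, and

$$
\Gamma:=\frac{d}{n\lambda^2}\ge1 .
$$

These conditions imply $\lambda\le1$. If $\Gamma$ were much smaller than one, a single worker could find $v$ alone.

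A set of at most $\alpha m$ workers is Byzantine, and the others are called normal. This set is fixed before the data and the random coins are drawn. As in Yin et al. (2019), the Byzantine workers may collude. They know the distribution, all the data and the execution so far, but they cannot predict future coins.

A protocol *solves* the problem if it outputs a unit vector $\hat v$ with $\langle\hat v,v\rangle^2\ge1/2$ with probability at least $2/3$, for every instance, Byzantine set and attack.

**Definition 2.1** (Gradient protocol). The master makes $N$ calls in total. In each call it adaptively chooses a worker $k$ and a vector $u\in\mathbb R^d$. A normal worker returns $Y_ku$ exactly.

The vector $-Y_ku$ is the gradient of the local loss $-u^TY_ku/2$. Methods with local steps, such as local power iterations, are included once every local gradient evaluation is counted as a call.

**Definition 2.2** ($B$-bit protocol). The master may send messages of any length and adaptively chooses who speaks next. A normal worker sends bits that are arbitrary functions of its data, its private coins and the messages it has received. Each worker sends at most $B$ bits in any execution.

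## 3 Byzantine-robust PCA with gradient queries

We first give a simple algorithm whose cost is exponential in $\alpha\Gamma$, and then show that this cost is unavoidable.

### 3.1 A random-committee algorithm

The algorithm follows the random sample consensus principle of Fischler and Bolles (1981). It tries enough committees that one of them is likely to be entirely normal.

> **Algorithm 1: Random committees**
>
> **Input:** $K=\lceil C_0\Gamma\rceil$, $T=\lceil C_0\log d\rceil$ and $J=\lceil5e^{4\alpha K}\rceil$, where $C_0$ is a large constant.
>
> 1. For $j=1,\dots,J$, draw $K$ distinct workers and a unit vector uniformly at random. Run $T$ power iterations using the average reply of these workers. Call the resulting unit vector $v_j$.
> 2. Draw a fresh set of $K$ distinct workers and query each of them at every $v_j$.
>
> **Output:** the candidate $v_j$ with the largest median of the values $v_j^TY_kv_j$ reported in step 2.

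**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $\Gamma\le c\min\{m,d\}$. Then Algorithm 1 solves the problem with*

$$
N\le C\,\Gamma\,e^{C\alpha\Gamma}\log d
$$

*calls.*

When $\alpha\Gamma\le1$, this is the cost of the ordinary power method. Beyond that point, the algorithm searches blindly and never tries to identify a liar. One might expect filtering or cross-checking of the workers to do much better.

### 3.2 A matching lower bound

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and*

$$
1\le N\le c\min\big\{e^{c\alpha\Gamma},\sqrt d\big\}.
$$

*For every gradient protocol with $N$ calls, there are an instance, a Byzantine set and an attack such that*

$$
\mathbb P\big(\langle\hat v,v\rangle^2\le CN/d\big)\ge0.8 .
$$

*This remains true if a given set of at most $\Gamma/9$ workers is known to be normal.*

**Corollary 3.1.** *Suppose that Assumption 2.1 holds and $(\alpha^{-1}\log d)^2\le N\le c\sqrt d$. Put*

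$$
\Gamma^*=\min\Big\{m,\ \frac{\log N}{\alpha}\Big\}.
$$

*Some gradient protocol with $N$ calls solves the problem if $\Gamma\le c\Gamma^*$, and none does if $\Gamma\ge C\Gamma^*$.*

Suppose, for example, that the data of a constant fraction of the workers are needed. Then the cost is exponential in the *number* $\alpha m$ of Byzantine workers, at least until it reaches $\sqrt d$. Trusted workers do not remove this cost unless their own data nearly suffice.

Some cap depending on $d$ is necessary, because $d$ calls reveal a worker's whole matrix. We do not determine the gradient complexity above $\sqrt d$.

We now describe the idea of the attack. The master cannot measure the small overlaps of its vectors with $v$. After normalization, a normal reply carries about $\theta=\Gamma^{-1/2}$ times the overlap of the query. Averaging $K$ replies raises this factor to $\theta\sqrt K$, which is why the power method needs $K\gtrsim\Gamma$.

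A random team of density $\beta$ can cancel the average by replying with the factor $-\theta/\beta$. The mean square factor of a reply is then about $\theta^2/\beta$, which is harmless when $\theta^2\ll\beta$. However, this simple attack fails: by querying a liar repeatedly at its own replies, the master amplifies the lie itself.

We therefore use about $\log N$ independent teams, each of which cancels the effect created by the previous one. After one pass through the teams, the remaining effect is a contraction in every direction, so the same teams can be reused indefinitely. This forces $\beta\approx\alpha/\log N$, and the logarithm matches Algorithm 1.

## 4 Byzantine-robust PCA with arbitrary messages

We now allow arbitrary local computation and count bits. With many workers, the cost in bits is only linear in $\Gamma$.

### 4.1 A three-round algorithm

We aggregate with directional trimmed means, in the spirit of Yin et al. (2018) and Lugosi and Mendelson (2021).

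**Definition 4.1** (Trimmed aggregate). Let $f=\lfloor\alpha m\rfloor$. The trimmed mean $\operatorname{tm}$ of $m$ numbers is their average after the $f$ largest and the $f$ smallest are deleted. The trimmed aggregate of matrices $Z_1,\dots,Z_m$ is a minimizer over $Z$ of

$$
\sup_{\|a\|=\|b\|=1}\big|a^TZb-\operatorname{tm}\{a^TZ_kb\}_{k\le m}\big| .
$$

Vectors are treated as one-column matrices.

> **Algorithm 2: Sketch and refine**
>
> **Input:** $p=\lceil C_0\,\alpha\log(1/\alpha)\sqrt{d\Gamma}\,\rceil$ and $\omega=(dnm)^2$. Workers clip each number to $[-\omega,\omega]$ and round it to a multiple of $\omega^{-2}$.
>
> 1. The master broadcasts a uniformly random $U\in\mathbb R^{d\times p}$ with orthonormal columns. Worker $k$ reports $U^TY_kU$. The master sets $u_1=Ua$, where $a$ is a top left singular vector of the trimmed aggregate.
> 2. For $t=1,2$, worker $k$ reports $Y_ku_t$. The master normalizes the trimmed aggregate to obtain $u_{t+1}$.
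>
> **Output:** $\hat v=u_3$.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, $\alpha^2\log^2(1/\alpha)\,\Gamma\le cd$ and $m\ge\sqrt{d\Gamma}/\alpha$. Then Algorithm 2 solves the problem with*

$$
B\le C\big(d+\alpha^2\log^2(1/\alpha)\,\Gamma d\big)\log(dnm)
$$

*bits per worker. Moreover, with probability at least $0.9$,*

$$
\sin\angle(\hat v,v)\le\frac C\lambda\Big(\frac{\alpha\log(1/\alpha)}{\sqrt n}+\sqrt{\frac d{mn}}\Big).
$$

The second term is the usual minimax rate for $mn$ clean samples (Cai et al., 2013). The first is, up to its logarithm, the usual price of contamination (Chen et al., 2018; Yin et al., 2018). The theorem concerns communication only. We do not claim that the trimmed aggregate can be computed in polynomial time.

### 4.2 A lower bound for all interactive protocols

**Theorem 4.2.** *Suppose that Assumption 2.1 holds, $1/\alpha\le m\le e^{d/4}$ and*

$$
d\le B\le\frac{c\,\alpha^2\Gamma d}{\log^2m}.
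$$

*For every $B$-bit protocol, there are an instance, a Byzantine set and an attack such that*

$$
\mathbb P\big(\langle\hat v,v\rangle^2\le20/d\big)\ge0.8 .
$$

Theorems 4.1 and 4.2 determine the bit complexity up to logarithmic factors when $m\ge\sqrt{d\Gamma}/\alpha$, from gradient-sized messages up to whole matrices. The transition is abrupt. Below the threshold, the output is essentially a random guess, and above it three rounds give nearly the optimal error. For smaller $m$, Theorem 4.2 still applies, but we do not know whether it is tight.

The attack makes the transcript look as if every worker had its own independent spike. It applies the contamination argument of Chen et al. (2018) to transcripts, as Cheu et al. (2021) and Acharya et al. (2021) did in related ways for single messages. The coupling of interactive behaviors resembles that of Maurer et al. (2007). The main estimate, Lemma A.2, shows that $B$ bits from one worker change the posterior density of $v$ by a relative amount of only about $\sqrt{B/(d\Gamma)}$.

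## References

Acharya, J., Sun, Z. and Zhang, H. (2021). Robust testing and estimation under manipulation attacks. *ICML*.

Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electronic Communications in Probability* 20.

Anderson, G., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.

Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Cai, T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Annals of Statistics* 41.

Charisopoulos, V. and Damle, A. (2022). Communication-efficient distributed eigenspace estimation with arbitrary node failures. arXiv:2206.00127.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics* 46.

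Cheu, A., Smith, A. and Ullman, J. (2021). Manipulation attacks in local differential privacy. *IEEE Symposium on Security and Privacy*.

Fischler, M. and Bolles, R. (1981). Random sample consensus. *Communications of the ACM* 24.

Garber, D., Shamir, O. and Srebro, N. (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*.

Gaucher, R., Dieuleveut, A. and Hendrikx, H. (2026). From inexact gradients to Byzantine robustness: acceleration and optimization under similarity. arXiv:2602.03329.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Annals of Statistics* 49.

Maurer, U., Pietrzak, K. and Renner, R. (2007). Indistinguishability amplification. *CRYPTO*.

Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

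Singh, A. P. and Vaswani, N. (2024). Byzantine-resilient federated PCA and low-rank column-wise sensing. *IEEE Transactions on Information Theory* 70.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*.

Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2019). Defending against saddle point attack in Byzantine-robust distributed learning. *ICML*.

Zhu, B., Wang, L., Pang, Q., Wang, S., Jiao, J., Song, D. and Jordan, M. (2023). Byzantine-robust federated learning with optimal statistical rates. *AISTATS*.

## Appendix A

We use three published results. Write $E_k=Y_k-\lambda'vv^T$.

**(F1)** (Covariance estimation; Vershynin, 2018, Section 4.7.) Fix a set $S$ of $s$ workers and a matrix $U\in\mathbb R^{d\times p}$ with orthonormal columns. For $t\ge0$, with probability at least $1-2e^{-t}$,

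$$
\Big\|\frac1s\sum_{k\in S}U^TE_kU\Big\|\le C\Big(\sqrt{\frac{p+t}{sn}}+\frac{p+t}{sn}\Big).
$$

**(F2)** (Bakry–Émery criterion; Anderson et al., 2010, Section 4.4.) Consider a probability measure proportional to $e^{-V}$ on a compact connected Riemannian manifold, with $\mathrm{Ric}+\mathrm{Hess}\,V\succeq\rho>0$. Every 1-Lipschitz function $F$ satisfies $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-\rho t^2/2}$. The Ricci curvature is $d-2$ on the unit sphere of $\mathbb R^d$, and $(d-2)/4$ on $SO(d)$ with the Frobenius metric.

**(F3)** (Adamczak, 2015.) Suppose that a centered random vector $w$ satisfies $\mathbb P(|F(w)-\mathbb EF(w)|\ge t)\le2e^{-t^2/K^2}$ for all convex 1-Lipschitz $F$. Then, for every matrix $M$,

$$
\mathbb P\big(|w^TMw-\mathbb Ew^TMw|\ge t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{K^4\|M\|_F^2},\frac t{K^2\|M\|}\Big\}\Big).
$$

### A.1 Proof of Theorem 3.1

For small $c$ we have $C_0\le K\le\min\{m/2,d\}$. A committee is entirely normal with probability at least $(1-2\alpha)^K\ge e^{-4\alpha K}$. Hence such a committee occurs with probability at least $1-e^{-5}$.

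The first such committee is independent of the data, and $d/(Kn)\le\lambda^2/C_0$. By (F1) with $t=d$, its average matrix is within $\lambda/50$ of $\lambda'vv^T$, except with probability $2e^{-d}$. Its top eigenvalue is then at least $0.98\lambda'$, and all the others have modulus at most $\lambda/50$. Its top eigenvector has squared overlap at least $0.96$ with $v$.

With probability at least $0.99$, the initial vector has overlap at least $c/\sqrt d$ with this eigenvector. After $T$ iterations, the candidate satisfies $\langle v_j,v\rangle^2\ge0.9$.

By Hoeffding's inequality, the set drawn in step 2 has at most $K/4$ Byzantine members, except with probability $e^{-K/32}$. Apply (F1) with $t=2d$ to each of its subsets of size at least $K/4$. Except with probability $2^{K+1}e^{-2d}$, the average of $E_k$ over every such subset has norm at most $\lambda/50$.

On these events, for every unit vector $u$, the reported median is within $\lambda/50$ of $\lambda'\langle u,v\rangle^2$. Otherwise at least $K/4$ normal members would deviate by more than $\lambda/50$ in the same direction. Thus $\langle\hat v,v\rangle^2\ge0.9-2/50>1/2$.

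The total failure probability is below $1/3$, and the number of calls is $JK(T+1)$. ∎

### A.2 Proofs of Theorem 3.2 and Corollary 3.1

**Proof of Theorem 3.2.** Put $\mu=3\lambda/2$ and $\theta=\mu\sqrt{n/d}$, so that $\theta^2=9/(4\Gamma)$. Draw $x\sim\mathcal N(0,I_d)$ and let

$$
X_k=G_k+\sqrt{\mu/d}\;\zeta_kx^T ,
$$

where $G_k\in\mathbb R^{n\times d}$ and $\zeta_k\in\mathbb R^n$ have independent standard Gaussian entries. With probability at least $0.99$, $\|x\|^2/d\in[2/3,4/3]$. In that case this is a valid instance with $v=x/\|x\|$.

Append one call at $\hat v$, and write $N$ for the new number of calls. Let $k_i$ be the worker in call $i$. Let $u_i$ be the normalized component of the query orthogonal to the earlier vectors $u_j$ of that worker. If this component vanishes, choose a new orthogonal unit vector by a fixed rule. Our Byzantine workers will extend their replies linearly, so we may regard the $u_i$ as the queries. **The queries to each worker are then orthonormal.** Set $z_i=\langle u_i,x\rangle$.

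*Step 1: representing replies by fresh Gaussian vectors.* We use Gaussian conditioning, as in Simchowitz et al. (2018). Consider call $i$ and write $k=k_i$. Let $U$ and $W$ have as columns this worker's earlier vectors $u_j$ and $w_j$, where the $w_j$ are defined below. Generate

$$
\ell_i\sim\mathcal N\big(t_i\zeta_k/\sqrt n,\ I_n\big),\qquad t_i=\sqrt{\mu n/d}\;z_i. \tag{A.1}
$$

Let $w_i$ be the unit vector along $(I-WW^T)\ell_i$, and let $a_i=\langle w_i,\zeta_k\rangle$. Then generate

$$
r_i\sim\mathcal N\big(s_ix/\sqrt d,\ I_d\big),\qquad s_i=y_i+\sqrt\mu\,(a_i-t_i), \tag{A.2}
$$

where $y_i=\theta z_i$ for a normal worker. For such a worker, $s_i=\sqrt\mu\,a_i$.

Suppose inductively that $X_kU$ and $X_k^TW$ have been exposed. Given $x$, the $\zeta$'s and everything exposed, $(I-WW^T)G_k(I-UU^T)$ is distributed as the same projection of a fresh Gaussian matrix. We can therefore couple (A.1) and (A.2) with the data of a normal worker so that

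$$
(I-WW^T)(X_ku_i-\ell_i)=0,\qquad (I-UU^T-u_iu_i^T)(X_k^Tw_i-r_i)=0 .
$$

The remaining components of $\ell_i$ and $r_i$ are drawn with fresh noise.

The first identity and $X_k^TW$ determine $X_ku_i$. The second identity, together with $X_kU$ and $X_ku_i$, determines $X_k^Tw_i$. Since $X_ku_i\in\operatorname{span}(W,w_i)$, these determine $X_k^TX_ku_i$. Thus the reply is a fixed function of that worker's queries and pairs $(\ell_j,r_j)$ so far.

A Byzantine worker will use the same function and the same rules (A.1)–(A.2), with a different $y_i$. The adversary can sample the $\zeta_k$ and all auxiliary components from their conditional laws, so it knows every pair. We call the pairs, together with the master's coins, the *observations*.

*Step 2: hidden coordinates.* Build orthonormal vectors $e_1,b_1,\dots,e_N,b_N$ in $\mathbb R^d$ from the observations. Choose $e_i$ by a fixed rule so that $u_i\in\operatorname{span}(e_1,b_1,\dots,b_{i-1},e_i)$. Let $b_i$ be the normalized component of $r_i$ orthogonal to that span. Define

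$$
\varepsilon_i=\langle e_i,x\rangle,\qquad\eta_i=\langle b_i,x\rangle,\qquad D_{ij}=\langle u_i,e_j\rangle,\qquad H_{ij}=\langle u_i,b_j\rangle .
$$

Then $H$ is strictly lower triangular and

$$
z=D\varepsilon+H\eta. \tag{A.3}
$$

Partition the indices into blocks according to $k_i$. The matrix $DD^T+HH^T$ is the Gram matrix of the queries, so each of its diagonal blocks is an identity matrix. Because of the appended call,

$$
\langle\hat v,x\rangle^2\le\|\varepsilon\|^2+\|\eta\|^2. \tag{A.4}
$$

*Step 3: the attack.* Let $P=\lceil\log_2(20N)\rceil$ and $\beta=\alpha/(100P)$. Let $\mathcal T$ be the set of workers known to be normal. The hypotheses give

$$
\theta^2\max\{1/\beta,\ |\mathcal T|\}\le1/4. \tag{A.5}
$$

Each worker outside $\mathcal T$ joins each of $P$ teams independently with probability $\beta$. The Byzantine set is the union of the teams. By Markov's inequality, its size exceeds $\alpha m$ with probability at most $0.01$.

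Let $\Xi_p$ be the diagonal $N\times N$ matrix with entries

$$
(\Xi_p)_{ii}=1-\beta^{-1}\mathbf 1\{k_i\text{ is in team }p\},
$$

and extend it periodically by $\Xi_{p+P}=\Xi_p$. The adversary defines $y$ by

$$
z^{(0)}=z-Hy,\qquad z^{(p)}=\theta H\Xi_pz^{(p-1)}\quad(p\ge1),\qquad y=\theta\sum_{p\ge1}\Xi_pz^{(p-1)}. \tag{A.6}
$$

Since $H$ is strictly lower triangular, the sum is finite, and $y_i$ is determined by $z_i$, row $i$ of $H$ and earlier quantities. The rule can therefore be run online.

From (A.6) we obtain $z=z^{(0)}+Hy=\sum_{p\ge0}z^{(p)}$. If $k_i$ belongs to no team, then $(\Xi_p)_{ii}=1$ for all $p$, and so $y_i=\theta z_i$. Hence (A.6) asks normal workers to do exactly what they do anyway.

*Step 4: an ideal law.* Let $\mathbb Q$ be the law under which all $\ell_i$ and $r_i$ are independent standard Gaussian vectors, independent of $x$, the $\zeta$'s, the teams and the coins. Under $\mathbb Q$, given the observations and the teams, the coordinates $\varepsilon_i,a_i,\eta_i$ are independent standard Gaussians. Define the ideal law by its density

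$$
\prod_{i=1}^N\exp\big(t_ia_i-t_i^2/2\big)\exp\big(s_i\eta_i-s_i^2/2\big) \tag{A.7}
$$

with respect to $\mathbb Q$.

Order the coordinates as $\varepsilon_1,a_1,\eta_1,\varepsilon_2,\dots$. Given the observations and the teams, each shift $t_i$ or $s_i$ depends only on coordinates preceding the one that it shifts. So (A.7) integrates conditionally to one, and the ideal law has the following properties.

- The observations and the teams have the same joint law as under $\mathbb Q$. In particular, they are independent.
- The variables $\varepsilon_i$, $a_i-t_i$ and $\eta_i-s_i$ are independent standard Gaussians, independent of the observations and the teams.
- Given all these variables, the remaining components of $x$ and of the $\zeta$'s are standard Gaussian.

*Step 5: stability under the ideal law.* Condition on the observations, which fixes $D$, $H$ and the blocks. By (A.2), $\eta=y+\nu$ with $\nu\sim\mathcal N(0,(1+\mu)I)$. By (A.3) and (A.6),

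$$
z^{(0)}=D\varepsilon+H\nu .
$$

This vector is independent of the teams, and the diagonal blocks of its covariance are at most $3I$.

Let $S\succeq0$ be a fixed matrix whose diagonal blocks are at most $\sigma I$. The multipliers of workers outside $\mathcal T$ are independent and centered, with variance at most $1/\beta$. The principal submatrix of $S$ belonging to $\mathcal T$ is at most $|\mathcal T|\sigma I$, by Cauchy–Schwarz. Hence (A.5) gives

$$
\theta^2\,\mathbb E[\Xi_pS\Xi_p]\preceq(\sigma/4)I. \tag{A.8}
$$

The diagonal blocks of $HH^T$ are at most $I$. Therefore the diagonal blocks of $\theta^2H\,\mathbb E[\Xi_pS\Xi_p]H^T$ are at most $(\sigma/4)I$.

Put $A_0=I$, $V_p=\theta\Xi_pA_{p-1}$ and $A_p=HV_p$ for $1\le p\le P$. The first $P$ teams are independent, so we may iterate (A.8). Starting from $I$ and from the covariance of $z^{(0)}$, we obtain

$$
\mathbb E\|A_p\|_F^2,\ \mathbb E\|V_p\|_F^2\le4^{-p}N,\qquad
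\mathbb E\|A_pz^{(0)}\|^2,\ \mathbb E\|V_pz^{(0)}\|^2\le3\cdot4^{-p}N. \tag{A.9}
$$

In particular, $\mathbb E\|A_P\|_F^2\le1/(400N)$. Thus $\|A_P\|\le1/(2\sqrt N)$ with probability at least $0.99$.

Write $V=\sum_{p=1}^PV_p$ and $A=\sum_{p=0}^{P-1}A_p$. By periodicity,

$$
y=V(I-A_P)^{-1}z^{(0)},\qquad z=A(I-A_P)^{-1}z^{(0)} .
$$

On the event above,

$$
\|y\|\le\|Vz^{(0)}\|+\|V\|_F\,\|z^{(0)}\|/\sqrt N ,
$$

and the same bound holds for $z$ with $A$ in place of $V$. By (A.9), every norm on the right has expectation at most $C\sqrt N$. The vectors $\varepsilon$, $s-y$ and $\eta-y$ also have expected norm at most $C\sqrt N$. Markov's inequality now gives an absolute constant $C_1$ such that, with ideal probability at least $0.95$,

$$
\|z\|^2\le M,\qquad\|s\|^2\le M,\qquad\|\varepsilon\|^2+\|\eta\|^2\le M,\qquad\text{where }M=C_1N. \tag{A.10}
$$

*Step 6: comparison with the real law.* Modify both laws as follows. As soon as a partial sum of the $z_i^2$ or of the $s_i^2$ would exceed $M$, set the corresponding shift and all later shifts to zero. Each modified law agrees with the original until this cutoff. In both modified laws,

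$$
\|s\|^2\le M,\qquad\|t\|^2\le M':=\mu nM/d .
$$

The real density with respect to $\mathbb Q$ is

$$
\prod_{i=1}^N\exp\Big(\frac{t_i\langle\ell_i,\zeta_{k_i}\rangle}{\sqrt n}-\frac{t_i^2\|\zeta_{k_i}\|^2}{2n}\Big)\exp\Big(\frac{s_i\langle r_i,x\rangle}{\sqrt d}-\frac{s_i^2\|x\|^2}{2d}\Big).
$$

By comparison with (A.7), the factors involving $s$ contribute

$$
\sum_i\mathbb E\Big[s_i\Big(\eta_i-\frac{\langle r_i,x\rangle}{\sqrt d}\Big)\Big]+\frac1{2d}\,\mathbb E\big[\|s\|^2(\|x\|^2-d)\big] \tag{A.11}
$$

to $\mathrm{KL}(\text{ideal}\,\|\,\text{real})$. All expectations here are under the modified ideal law.

Expand $r_i$ in the basis of Step 2:

$$
\langle r_i,x\rangle=\rho_i\eta_i+\sum_{j\le i}\langle r_i,e_j\rangle\varepsilon_j+\sum_{j<i}\langle r_i,b_j\rangle\eta_j .
$$

Under the ideal law, $r_i$ is independent of the earlier observations, of $s_i$, and of all coordinates up to and including $\eta_i$. The two sums therefore contribute zero to (A.11).

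The variable $\rho_i$ has the $\chi$ distribution with $d-2i+1$ degrees of freedom, so $\mathbb E\rho_i\ge\sqrt{d-2i}$. Also $\mathbb E[s_i\eta_i]=\mathbb Es_i^2$. The first term of (A.11) is thus at most $2NM/d$.

For the second term, $\|x\|^2$ equals $\|\varepsilon\|^2+\|\eta\|^2$ plus an independent $\chi^2_{d-2N}$ variable. Since $\mathbb E(\|\varepsilon\|^2+\|\eta\|^2)\le2N+M$, this term is at most $M(2N+M)/(2d)$.

The same calculation applies to the factors involving $t$, with $\ell_i$ expanded in the vectors $w_j$ of worker $k_i$. They contribute at most

$$
\frac{NM'}n+\frac{M'(N+M')}{2n}=\frac{3\mu NM+\theta^2M^2}{2d}.
$$

The total divergence is at most $CN^2/d$. By Pinsker's inequality and $N\le c\sqrt d$, the two modified laws are within $0.05$ in total variation. So, with real probability at least $0.9$, no cutoff occurs and (A.10) holds.

With probability at least $0.88$, the instance and the Byzantine set are also valid. Then (A.4) gives $\langle\hat v,v\rangle^2\le3M/(2d)$. By averaging, we can fix a valid $x$ and valid teams for which this bound holds with probability at least $0.8$. ∎

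**Proof of Corollary 3.1.** Suppose that $\Gamma\le c'\Gamma^*$ for a small constant $c'$. Since $\alpha^{-1}\log d\le\sqrt N$, Theorem 3.1 applies and uses at most $Cc'N^{1/2+Cc'}\log N\le N$ calls.

If $\Gamma\ge C\alpha^{-1}\log N$, Theorem 3.2 applies. If $\Gamma\ge9m$, run its proof with $\mathcal T$ equal to the set of all workers. Then (A.8) needs only $\theta^2m\le1/4$, and the same conclusion follows. ∎

### A.3 Proof of Theorem 4.1

The hypotheses give $p\le d$ and $\alpha m\ge1$. Put

$$
\Delta_q=C\Big(\frac{\alpha\log(1/\alpha)}{\sqrt n}+\sqrt{\frac q{mn}}\Big).
$$

There are at most $\exp(C\alpha m\log(1/\alpha))$ sets of $2f$ workers. Apply (F1) to each of them and to the set of all workers, and subtract the corresponding sums. With probability at least $0.99$, every set $S$ of $m-2f$ workers satisfies

$$
\Big\|\frac1{|S|}\sum_{k\in S}U^TE_kU\Big\|\le\Delta_p,\qquad\Big\|\frac1{|S|}\sum_{k\in S}E_k\Big\|\le\Delta_d. \tag{A.12}
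$$

Markov's inequality for the traces of the sample covariances shows that, with probability at least $0.99$, no normal report is clipped. Rounding changes a report by at most $d/\omega^2\le\Delta_p$ in norm.

If at most $f$ entries of a list are changed, its trimmed mean lies between the averages of the lowest and the highest $m-2f$ original entries. By (A.12), every directional trimmed mean is therefore within $2\Delta_p$ of its population value in the first round, and within $2\Delta_d$ in the later rounds. The trimmed aggregates have errors at most $4\Delta_p$ and $4\Delta_d$, respectively. This holds for adaptive $u_t$, because (A.12) is an operator norm bound.

With probability at least $0.99$, the vector $w=U^Tv$ satisfies $\|w\|^2\ge c_0p/d$ for an absolute constant $c_0\le1$. We have $\lambda p/d=p/\sqrt{nd\Gamma}$ and $d\Gamma/m\le\alpha\sqrt{d\Gamma}$. For large $C_0$, the choice of $p$ therefore ensures that

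$$
4\Delta_p\le0.1\,c_0\lambda p/d .
$$

The first aggregate is thus within $0.1\lambda'\|w\|^2$ of $\lambda'ww^T$. Its top singular value is at least $0.9\lambda'\|w\|^2$ and at most $\lambda'|\langle a,w\rangle|\|w\|+0.1\lambda'\|w\|^2$. Hence

$$
|\langle u_1,v\rangle|=|\langle a,w\rangle|\ge0.8\sqrt{c_0p/d}.
$$

The second aggregate estimates $\lambda'\langle u_1,v\rangle v$ with error at most

$$
4\Delta_d\le4\sqrt{d/p}\,\Delta_p\le\lambda|\langle u_1,v\rangle|/8 .
$$

So $\sin\angle(u_2,v)\le1/8$. The last round gives $\sin\angle(u_3,v)\le5\Delta_d/\lambda\le1/6$.

Each worker sends $p^2+2d$ numbers, each of $O(\log(dnm))$ bits. ∎

### A.4 Proof of Theorem 4.2

Take $\lambda'=\lambda$, and let $v$ follow the uniform distribution $\sigma$ on the unit sphere. Let $P_v$ be the law of one worker's data, and put $Q=\int P_v\,d\sigma(v)$.

Condition on the master's coins, and let $y$ denote a prefix of the sequence of workers' bits. Let $q_k(y;X)$ be the probability that normal worker $k$, with data $X$, produces its own bits of $y$ when the other bits are supplied. Define

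$$
p_k^v(y)=\mathbb E_{P_v}q_k(y;X),\qquad p_k(y)=\mathbb E_Qq_k(y;X),\qquad L_k^v(y)=p_k^v(y)/p_k(y).
$$

Since $P_v$ and $Q$ are equivalent, prefixes with $p_k(y)=0$ can be ignored. The *null law* $\prod_kp_k(y)$ of the transcript does not depend on $v$. Write $\mathbb E_0$ for expectation over a complete null transcript and an independent $v\sim\sigma$.

**Lemma A.1.** *Let $a>0$, and let each worker be Byzantine independently with probability $2a/(1+2a)$. There is an attack under which the joint law of $v$ and the transcript is within*

$$
\frac1a\sum_{k=1}^m\mathbb E_0\big(L_k^v-1-a\big)_+
$$

*of the product of $\sigma$ and the null law in total variation.*

**Proof.** Fix $v$ and $k$, and put $\tau=1+2a$. Call $y$ *bad* if $L_k^v>\tau$ at $y$ or at one of its prefixes. Define

$$
h(y)=\tau^{-1}p_k^v(y)\,\mathbf 1\{y\text{ is not bad}\},\qquad g(y)=p_k(y)-h(y)\ge0 .
$$

When asked to speak after $y$, a Byzantine worker sends the bit $j$ with probability $g(yj)/(g(y0)+g(y1))$. This rule depends only on $v$ and on the worker's own past messages, sent and received.

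In an auxiliary process, a normal worker also *defects* to this rule just before it would send a bit that makes the prefix bad. We claim that the worker produces its bits of $y$ and is still normal with probability $h(y)$, and produces them and is not normal with probability $g(y)$.

The claim holds for the empty prefix, and its first part is immediate from the definition of defection. When the worker speaks after $y$, the mass that uses the Byzantine rule is

$$
p_k(y)-h(y0)-h(y1)=g(y0)+g(y1).
$$

The second part follows by induction. The workers use independent randomness given $v$, so the auxiliary transcript has exactly the null law.

The likelihood ratio $L_k^v$ is a mean-one martingale under the null law. Worker $k$ therefore defects with probability $\tau^{-1}\mathbb E_0[L_k^v\mathbf 1\{\text{bad}\}]$. For $l>\tau$ we have $l/\tau\le(l-1-a)/a$. Stopping at the first bad prefix and applying Jensen's inequality bounds the defection probability by $a^{-1}\mathbb E_0(L_k^v-1-a)_+$.

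The actual attack has no defections, and it agrees with the auxiliary process unless one occurs. A union bound completes the proof. ∎

**Lemma A.2.** *There is an absolute constant $C_2$ with the following property. If $B\ge d$ and $\delta:=C_2\sqrt{B/(d\Gamma)}\le1/4$, then for every $k$ and $0<a\le1$,*

$$
\mathbb E_0\big(L_k^v-1-a\big)_+\le e^{1-a/(8\delta)}+Ce^{-d}.
$$

**Proof.** Given one worker's data $X$, the posterior of $v$ is

$$
d\pi_A\propto e^{v^TAv}\,d\sigma,\qquad A=A(X)=\frac{\lambda}{2(1+\lambda)}X^TX .
$$

By (F1), outside an event $\mathcal E$ of $Q$-probability at most $2e^{-d}$,

$$
\operatorname{osc}(A)\le\lambda\big(n\lambda+C\sqrt{nd}\big)\le\kappa:=Cd/\sqrt\Gamma .
$$

For large $C_2$, the hypotheses imply $\kappa\le d/8$. Fix a measurable set $S$ with $s=\sigma(S)>0$.

*Step 1: conditioning on $S$.* Suppose that $\operatorname{osc}(A)\le\kappa$. The spherical Hessian of $v^TAv$ in a unit tangent direction $u$ is $2(u^TAu-v^TAv)$, which has modulus at most $d/4$. So (F2) applies to $\pi_A$ with $\rho=d/2$.

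The measure $\pi_A$ is symmetric and hence centered. By (F3), every $M$ with $\|M\|_F=1$ satisfies

$$
\mathbb E_{\pi_A}\exp\big(cd\,(v^TMv-\mathbb E_{\pi_A}v^TMv)\big)\le e .
$$

Apply Jensen's inequality conditionally on $S$ and maximize over $M$. This gives

$$
\big\|\mathbb E_{\pi_A}[vv^T\mid S]-\mathbb E_{\pi_A}[vv^T]\big\|_F\le\frac Cd\log\frac e{\pi_A(S)}. \tag{A.13}
$$

The matrix on the left is the gradient of $\log\pi_A(S)$ with respect to $A$.

*Step 2: concentration over rotations.* For $O\in SO(d)$, let

$$
F(O)=\log\big(e/\pi_{OAO^T}(S)\big)\ge1 .
$$

Along a curve $e^{t\Omega}O$ with $\Omega$ skew-symmetric, the matrix $OAO^T$ moves at Frobenius speed at most $\kappa\|\Omega\|_F$. By (A.13), $\log F$ is $(C\kappa/d)$-Lipschitz.

Let $O$ be Haar distributed and put $F_0=\exp(\mathbb E\log F)$. By (F2), for large $C_2$,

$$
e^{-\delta}F_0\le F(O)\le e^{\delta}F_0
$$

except with probability $e^{-5B}$.

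The Haar average of $\pi_{OAO^T}(S)$ is $s$. Hence $s\ge(1-e^{-5B})\exp(1-e^\delta F_0)$, which gives $e^\delta F_0\ge\log(e/s)-2e^{-5B}$. Outside the exceptional set, we therefore have $F\ge(1-2\delta)\log(e/s)-2e^{-5B}$, and so

$$
\pi_{OAO^T}(S)\le s(e/s)^{2\delta}+2e^{-5B}. \tag{A.14}
$$

The law $Q$ is invariant under right rotations. Thus the event that $\mathcal E$ fails and $\pi_{A(X)}(S)$ exceeds the right side of (A.14) has $Q$-probability at most $e^{-5B}$.

*Step 3: transcripts.* Replacing worker $k$ by fair coin flips shows that $\sum_y\prod_{j\ne k}p_j(y)\le2^B$, where the sum is over complete transcripts. Transcripts with $p_k(y)<e^{-2B}$ therefore have null probability at most $e^{-B}$. They contribute at most $e^{-B}$ to the expectation, because $\int L_k^v\,d\sigma=1$.

For any other transcript, Bayes' rule and Step 2 give

$$
\int_SL_k^v(y)\,d\sigma(v)=\frac{\mathbb E_Q[q_k(y;X)\,\pi_{A(X)}(S)]}{p_k(y)}\le s(e/s)^{2\delta}+3e^{-3B}+\frac{\mathbb E_Q[q_k(y;X)\mathbf 1_{\mathcal E}]}{p_k(y)} .
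$$

The last term does not depend on $S$, and its null expectation is $Q(\mathcal E)\le2e^{-d}$. For each $y$, choose $S=\{v:L_k^v(y)>1+a\}$. We obtain

$$
\mathbb E_0\big(L_k^v-1-a\big)_+\le\sup_{0<s\le1}\big[s(e/s)^{2\delta}-(1+a)s\big]_++Ce^{-d}.
$$

The bracket is positive only if $\log(e/s)>\log(1+a)/(2\delta)\ge a/(4\delta)$. In that case it is at most $e(s/e)^{1/2}\le e^{1-a/(8\delta)}$. ∎

To finish the proof of the theorem, take $a=\alpha/100$. The hypothesis on $B$ gives $\delta\le C_2\sqrt c\,\alpha/\log m$. Since $1/\alpha\le m\le e^{d/4}$, the two lemmas bound the total variation distance by

$$
100m^2\big(e^{1-a/(8\delta)}+Ce^{-d}\big)\le0.02
$$

for small $c$ and large $d$.

If $\hat v$ is independent of $v$, then $\mathbb E\langle\hat v,v\rangle^2=1/d$, so $\langle\hat v,v\rangle^2>20/d$ with probability at most $0.05$. The Byzantine set is independent of the data and the coins, and by Markov's inequality its size exceeds $\alpha m$ with probability at most $0.02$.

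Hence, with probability at least $0.91$, the Byzantine set is valid and $\langle\hat v,v\rangle^2\le20/d$. Averaging gives a fixed $v$ and a fixed valid Byzantine set with the claimed property. ∎
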